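# Injective Flows Approximate Every Embedding of $\mathbb R^n$ in $\mathbb R^m$, Except When $(n,m)=(3,4)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimensions in which injective flows, compositions of invertible flows and linear expansive layers, are universal approximators of embeddings. For $n<m$ they approximate every topological embedding $\mathbb R^n\to\mathbb R^m$ on compact sets if and only if $(n,m)\ne(3,4)$. The exception is our main result. We construct an injective $C^\infty$ map $\mathbb R^3\to\mathbb R^4$ that, on the unit ball, stays a fixed distance from every locally bi-Lipschitz injective flow, every injective ReLU network and every smooth embedding. Such maps are dense among embeddings of the ball, while injective flows are nowhere dense. This settles the remaining positive-codimension case of the classical problem of approximating cells by piecewise linear cells. The obstruction comes from exotic smooth structures on $\mathbb R^4$. When the target is defined only on an arbitrary compact subset of $\mathbb R^n$, we show that universality holds exactly when $m\ge2n$. These results also determine when the last layers of a network can be optimized first without loss.

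## 1 Introduction

Injective flows are generative networks that alternate invertible flows with layers that raise the dimension (Brehmer & Cranmer, 2020; Kothari et al., 2021). The range of such a network is a manifold with one chart, so it can learn a manifold together with a density on it.

Each invertible layer acts on the whole ambient space. The range is therefore always a deformed linear subspace, whereas a target manifold may be placed in space in a more complicated way. Puthawala, Lassas, Dokmanić and de Hoop (2021), cited below as [PLDH], introduced the *embedding gap* and the *manifold embedding property* to study which targets can still be approximated. They gave a sufficient condition and a knotted counterexample. They left open whether flows with linear expansive layers approximate all one-chart manifolds.

In this work we answer that question in every pair of dimensions.

### 1.1 Prior Work

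Teshima et al. (2020) proved that several flow architectures approximate all diffeomorphisms. Building on this, [PLDH] proved that injective flows approximate $C^1$ embeddings with injective differential, provided that each expansion satisfies $n_\ell\ge3n_{\ell-1}+1$. Puthawala et al. (2022) keep this condition. For such targets it can be removed by the disc theorem of Palais (1960), a tool that Hwang (2023) uses for narrow networks. For targets that are only continuous, or whose differential degenerates, the available network results rest on general position and require $m\ge2n+1$ (Puthawala et al., 2020; Hwang, 2023).

The geometric question underneath is classical: is every topological embedding of an $n$-cell in $\mathbb R^m$ a uniform limit of piecewise linear (PL) or smooth embeddings? Positive answers follow from work of Bing (1957) for surfaces in $\mathbb R^3$, Černavskiĭ and Miller in codimension at least three (Miller, 1972), Venema (1987) in codimension two, and Ancel & Cannon (1979) in codimension one when $m\ge5$. In positive codimension this leaves the 3-cell in $\mathbb R^4$. There Ancel (1986) proved approximation by *topologically* locally flat cells. To our knowledge the smooth and PL questions have remained open.

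It is well known that small exotic copies of $\mathbb R^4$ yield 3-*spheres* with no smooth approximation (Gompf & Stipsicz, 1999, Section 9.3). That argument uses the region enclosed by the sphere, and a cell encloses nothing. Appendix B gives a closer comparison.

### 1.2 Our Contribution

We show that some 3-cells in $\mathbb R^4$ cannot be approximated (Theorem 1). The idea is to unwind space around the boundary of a hypothetical approximating cell. This turns the cell into a hyperplane and produces a separating sphere, which gauge theory forbids. The argument applies to all locally bi-Lipschitz flows, whatever their size or activation function.

We then show that the counterexample can be infinitely differentiable. In fact, every locally flat closed 3-manifold in $\mathbb R^4$ is a limit of $C^\infty$ injective maps (Theorem 2).

Together with the classical theorems, which supply the positive cases, this gives the full classification for one-chart targets (Theorem 3). For arbitrary compact latent sets, the setting of the knots in [PLDH], we find the sharp threshold $m\ge2n$ (Theorem 4). We deduce joint approximation of manifolds and densities with no growth condition on the layer widths, and an exact criterion for layer-wise optimization.

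## 2 Architectures Considered

Fix dimensions $n=n_0<n_1<\dots<n_L=m$. As in [PLDH], we study the family
$$\mathcal F^{n,m}=\mathcal T^{n_L}\circ\mathcal R^{n_{L-1},n_L}\circ\dots\circ\mathcal T^{n_1}\circ\mathcal R^{n_0,n_1}\circ\mathcal T^{n_0}.\tag{1}$$
Our results hold for every choice of $L\ge1$ and of the intermediate dimensions.

### 2.1 Expansive Layers

Each $\mathcal R^{n_{\ell-1},n_\ell}$ is a nonempty family of injective linear maps. Examples are full-rank matrices, injective $1\times1$ convolutions, and the zero padding $\iota(x)=(x,0)$.

### 2.2 Bijective Flow Networks

Let $\mathcal L^k$ be the group of homeomorphisms $T$ of $\mathbb R^k$ for which $T$ and $T^{-1}$ are locally Lipschitz. We make two assumptions on each family of flows.

- **(A1)** $\mathcal T^k\subset\mathcal L^k$.
- **(A2)** Every $C^\infty$ diffeomorphism of $\mathbb R^k$ is a limit of elements of $\mathcal T^k$, uniformly on compact sets.

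Assumption (A1) places no bound on the Lipschitz constants. It holds for $C^1$ diffeomorphisms, piecewise affine bijections, and affine coupling layers with locally Lipschitz conditioners. Sigmoidal flows combined with invertible affine maps satisfy both assumptions (Teshima et al., 2020). Our positive results use only (A2), and our negative results use only (A1).

A *smooth embedding* is a $C^\infty$ embedding whose differential is everywhere injective. An injective $C^\infty$ map need not be one.

**Lemma 1.** *Every $E\in\mathcal F^{n,m}$ equals $T\circ\iota$ for some $T\in\mathcal L^m$. Conversely, if $\Psi$ is a diffeomorphism of $\mathbb R^m$, then $\Psi\circ\iota$ is a locally uniform limit of elements of $\mathcal F^{n,m}$. In particular, these networks uniformly approximate every smooth embedding of a closed $n$-ball.*

The proof is in Appendix C.2.

## 3 Main Results

### 3.1 Embedding Gap and Manifold Embedding Property

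Let $\operatorname{emb}(X,Y)$ be the set of maps $X\to Y$ that are homeomorphisms onto their images. For compact $K$, we give $\operatorname{emb}(K,\mathbb R^m)$ the uniform distance $\|\cdot\|_K$. We write $\mathbb D^n$ for the closed unit ball.

**Definition 1** (after [PLDH]). Let $n\le o\le m$ and let $K\subset\mathbb R^n$ be compact and nonempty. The *embedding gap* between $f\in\operatorname{emb}(K,\mathbb R^m)$ and $g\in\operatorname{emb}(\mathbb R^o,\mathbb R^m)$ is
$$B_K(f,g)=\inf_{u\in\operatorname{emb}(K,\mathbb R^o)}\|f-g\circ u\|_K .$$
A family $\mathcal E$ has the *manifold embedding property* (MEP) with respect to $\mathcal G\subset\operatorname{emb}(\mathbb R^n,\mathbb R^m)$ if $\inf_{E\in\mathcal E}B_K(f,E)=0$ for all $f\in\mathcal G$ and all such $K$.

Substituting $r=g\circ u\circ f^{-1}$ shows that $B_K$ is the infimum over $W$ of the gap $B_{K,W}$ of [PLDH]. A small gap means that a small motion places the target manifold inside the range of $g$. Since $u$ is free, a lower bound on the gap cannot be evaded by changing the latent coordinates.

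### 3.2 An Obstruction to Manifold Learning in Dimension Four

**Theorem 1.** *There are an injective $C^\infty$ map $f:\mathbb R^3\to\mathbb R^4$ and a number $\epsilon_0>0$ with the following properties.*

1. *$f=\iota$ outside a compact set, $df$ has rank three outside a compact totally disconnected set, and $f=h\circ\iota$ for a homeomorphism $h$ of $\mathbb R^4$.*
2. *$B_{\mathbb D^3}(f,T\circ\iota)\ge\epsilon_0$ for all $T\in\mathcal L^4$. In particular, $B_{\mathbb D^3}(f,E)\ge\epsilon_0$ for all $E\in\mathcal F^{3,4}$.*
3. *$\|f-G\|_{\mathbb D^3}\ge\epsilon_0$ whenever $G$ is a smooth embedding of $\mathbb D^3$ or an injective PL map $\mathbb R^3\to\mathbb R^4$.*

*Moreover, the restrictions of such maps $f$, with $\epsilon_0$ depending on $f$, are dense in $\operatorname{emb}(\mathbb D^3,\mathbb R^4)$. The restrictions of elements of $\mathcal F^{3,4}$ are nowhere dense.*

The proof is in Appendices C.3 and C.5.

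By part 1, the target is Lipschitz and topologically unknotted. No invariant of its topological position can detect the obstruction. Part 3 covers every injective ReLU network $\mathbb R^3\to\mathbb R^4$, with hidden layers of any width.

The smoothness of $f$ comes from the following result, proved in Appendix C.4.

**Theorem 2.** *Let $N$ be a smooth 3-manifold without boundary. Let $g:N\to\mathbb R^4$ be a proper, locally flat topological embedding that is a smooth immersion outside a compact set. For every $\epsilon>0$ there is an injective $C^\infty$ map $f:N\to\mathbb R^4$ such that $|f-g|<\epsilon$, $f=g$ outside a compact set, and $df$ has rank three outside a compact totally disconnected set. Some homeomorphism of $\mathbb R^4$ carries $g(N)$ onto $f(N)$.*

**Example 1.** The Poincaré homology sphere has a locally flat embedding in $\mathbb R^4$ (Freedman, 1982). By Rokhlin's theorem it has no smooth embedding. Theorem 2 shows that it does have an injective $C^\infty$ map into $\mathbb R^4$.

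### 3.3 Universality

No other pair of dimensions has an obstruction for one-chart targets.

**Theorem 3.** *For $1\le n<m$ the following are equivalent.*

1. *$\mathcal F^{n,m}$ is dense in $\operatorname{emb}(\mathbb D,\mathbb R^m)$ for every closed ball $\mathbb D\subset\mathbb R^n$.*
2. *$\mathcal F^{n,m}$ has the MEP with respect to $\operatorname{emb}(\mathbb R^n,\mathbb R^m)$.*
3. *$\mathcal F^{n,m}$ has the MEP with respect to $\operatorname{emb}(\mathbb R^n,\mathbb R^m)\cap C^\infty$.*
4. *$(n,m)\ne(3,4)$.*

The proof is in Appendix C.6.

The knotted targets of [PLDH] are defined on a circle or an annulus, so Theorem 3 does not cover them. The next theorem does.

**Theorem 4.** *Let $1\le n\le o<m$. Then $\inf_{E\in\mathcal F^{o,m}}B_K(f,E)=0$ for every nonempty compact $K\subset\mathbb R^n$ and every $f\in\operatorname{emb}(K,\mathbb R^m)$ if and only if $m\ge2n$. In that case $\mathcal F^{n,m}$ is dense in $\operatorname{emb}(K,\mathbb R^m)$ for every such $K$.*

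The proof is in Appendix C.7. No regularity of $K$ or $f$ is assumed, and extra latent dimensions do not lower the threshold. General position handles $m>2n$. At $m=2n$ a generic map can have double points, and these must be removed.

**Corollary 1.** *Let $n<m$, let $K\subset\mathbb R^n$ be compact and nonempty, and let $f\in\operatorname{emb}(K,\mathbb R^m)$. Suppose that $m\ge2n$, or that $f$ extends to an embedding of a ball and $(n,m)\ne(3,4)$. Then there are $E_i\in\mathcal F^{n,m}$ such that, for all $1\le p\le\infty$,*
$$B_K(f,E_i)\to0\qquad\text{and}\qquad\sup_{\mu\in\mathcal P(K)}\mathrm W_p(f_\#\mu,E_{i\#}\mu)\to0 .$$

### 3.4 Layer-wise Optimality

Brehmer & Cranmer (2020) fit the outer part of a network before the inner part. This loses nothing if the inner part can always realize the gap achieved by the outer part.

**Corollary 2.** *Let $n<o\le m$. Consider the identity*
$$\inf_{E\in\mathcal F^{n,o}}\|f-H\circ E\|_K=B_K(f,H)\quad\text{for all }f\in\operatorname{emb}(K,\mathbb R^m),\ H\in\operatorname{emb}(\mathbb R^o,\mathbb R^m).\tag{2}$$
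*It holds for $K=\mathbb D^n$ if and only if $(n,o)\ne(3,4)$. It holds for all nonempty compact $K\subset\mathbb R^n$ if and only if $o\ge2n$.*

Both corollaries are proved in Appendix C.8. For an illustration, take widths $3,4,5$ and pad the map of Theorem 1 with a zero. The whole network approximates this $C^\infty$ target. The outer map $H=\iota$ has gap zero, yet no choice of inner layers completes it.

## 4 Conclusion

Injective flows approximate all one-chart manifolds, together with the measures on them, in every pair of dimensions except $(3,4)$. In that pair they miss an open dense set of embeddings, including $C^\infty$ ones. For general compact latent sets, the exact requirement is to double the dimension.

The results are qualitative and give no bounds on network size. The negative results concern matching the manifold, and we do not claim that they obstruct approximation of a measure alone. They also use local Lipschitz continuity of the inverse flow. Some regularity is necessary by Theorem 1(1), but we do not know whether a forward Lipschitz condition is enough.

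## Appendix A: Summary of Notation

1. $\iota$ is zero padding between the dimensions given by the context. We often write $Tg$ for $T\circ g$.
2. $\|f\|_K=\sup_{x\in K}|f(x)|$. Without a subscript, the supremum is over the whole domain.
3. Smooth means $C^\infty$. A homeomorphism is *supported in* a set if it is the identity outside that set.
4. An embedding is *locally flat* if, in suitable topological charts of the ambient space, its image is a linear subspace, or a half-subspace at boundary points. For PL embeddings the charts are PL.
5. $S^4=\mathbb R^4\cup\{\infty\}$ carries the round metric.
6. $\mathcal P(K)$ is the set of probability measures on $K$, and $\mathrm W_p$ is the Wasserstein distance.

## Appendix B: Detailed Comparison to Prior Work

### B.1 Connection to Puthawala et al. (2021)

[PLDH] call $\Psi\circ R$ an *extendable embedding* when $\Psi$ is a $C^1$ diffeomorphism and $R$ is linear and injective. They obtain universality by showing that their targets are extendable. Our targets need not be, and Theorems 3 and 4 decide when extendable embeddings are dense. Their trefoil, with $(n,m)=(2,3)$, belongs to the first case below the threshold of Theorem 4.

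They also obtain the MEP for all embeddings when the expansive layer is itself a universal injective ReLU network and $m\ge2n+1$. Theorem 1(3) shows that injective ReLU networks are not universal for embeddings in dimensions $(3,4)$.

### B.2 Connection to Four-Manifold Topology

Gompf (2021, Section 3) uses the absence of smooth 3-spheres to study the failure of smoothing for flat copies of $S^3$ and properly embedded copies of $\mathbb R^3$. Theorem 1 concerns a compact cell with no boundary condition, so an approximating flow is unconstrained outside the unit ball. Lemma 4 below is the step that deals with this freedom.

Lemma 3 is the Lipschitz version of the standard argument for small exotic $\mathbb R^4$'s. Covers of the complement of an unknotted 2-sphere are a familiar tool for studying its spanning 3-balls (Budney & Gabai, 2019).

Particular hypersurfaces that are smooth off a totally disconnected set arise as boundaries of Freedman's convergent towers (Freedman & Quinn, 1990; Gompf, 2020). Theorem 2 treats arbitrary locally flat hypersurfaces and makes the parametrization smooth at the singular points too. With one more ambient dimension the situation changes: locally flat 3-manifolds in smooth 5-manifolds can always be approximated by smooth embeddings (Daher & Powell, 2023).

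## Appendix C: Proofs

### C.1 Results Used from the Literature

**(F1) Disc theorem** (Palais, 1960). For $n\le m$, every smooth embedding of a closed $n$-ball in $\mathbb R^m$ is a restriction of $\Psi\iota$, where $\Psi$ is a diffeomorphism of $\mathbb R^m$.

**(F2) Locally flat approximation.** For $n<m$, every embedding of a closed $n$-ball in $\mathbb R^m$ is a uniform limit of locally flat embeddings. These can be taken PL if $m-n\ge2$ or $m\le3$.

See Miller (1972) and Zeeman (1963) for codimension at least three, and Venema (1987) for codimension two. In codimension one, the case $m=2$ follows from the Schoenflies theorem, $m=3$ is due to Bing (1957), $m=4$ to Ancel (1986), and $m\ge5$ to Ancel & Cannon (1979). Results stated without boundary are applied to the open ball, which is then shrunk slightly.

**(F3) Flatness and stability.** Let $m\ge4$ and $n<m$. A locally flat embedding of a closed $n$-ball in $\mathbb R^m$ is a restriction of $h\iota$ for some homeomorphism $h$ of $\mathbb R^m$ (Lacher, 1967). Every orientation-preserving homeomorphism of $\mathbb R^m$ is a finite composition of homeomorphisms, each equal to the identity on a nonempty open set (Kirby, 1969; Quinn, 1982).

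**(F4) Smoothing.** (a) For $m\ge5$, every compactly supported homeomorphism of $\mathbb R^m$ is a uniform limit of diffeomorphisms. See Connell (1963) and Müller (2014, Lemma 2), whose isotopy hypothesis is supplied by the Alexander trick.

(b) For $m\le4$, every locally flat PL embedding in $\mathbb R^m$ of a compact manifold of dimension less than $m$ is a uniform limit of smooth embeddings (Munkres, 1960; Wall, 1967; Hirsch & Mazur, 1974).

**(F5) Smoothing in dimension three** (Bing, 1954; Munkres, 1960; Hamilton, 1976; Moise, 1977). (a) Suppose that a homeomorphism between smooth 3-manifolds without boundary is a local diffeomorphism near a closed set $C$. It can be approximated, within any positive continuous error function, by a diffeomorphism that agrees with it on $C$.

(b) Suppose that a properly embedded locally flat surface in $\mathbb R^3$ is smooth near a closed set $C$. It can be made smooth by an arbitrarily small ambient isotopy that fixes $C$.

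**(F6) Exotic four-manifolds.** There are closed, simply connected, smooth 4-manifolds $X_-$ and $X_+$ that are homeomorphic but not quasiconformally homeomorphic (Donaldson & Sullivan, 1989). In particular, they are not bi-Lipschitz homeomorphic. They are h-cobordant (Wall, 1964).

For an h-cobordant pair of this kind there are open sets $R_\pm\subset X_\pm$, compact sets $Y_\pm\subset R_\pm$, and a diffeomorphism
$$\psi:X_-\setminus Y_-\to X_+\setminus Y_+,\qquad\psi(R_-\setminus Y_-)=R_+\setminus Y_+ ,$$
such that each $R_\pm$ is homeomorphic to $\mathbb R^4$ and diffeomorphic to an open subset of $\mathbb R^4$. This is due to Casson and Freedman; see De Michelis & Freedman (1992) and Gompf & Stipsicz (1999, Theorem 9.3.1).

**(F7) Lipschitz Schoenflies theorem** (Luukkainen & Väisälä, 1977, Section 7). A locally bi-Lipschitz embedding into $S^4$ of a neighborhood of a round 3-sphere in $S^4$ agrees, near that sphere, with a bi-Lipschitz homeomorphism of $S^4$.

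**(F8) Topological transversality** (Quinn, 1988; Freedman & Quinn, 1990, Section 9.5). We need the following special case. Let $M\subset\mathbb R^4$ be a properly embedded locally flat 3-manifold. Let $H$ be a hyperplane, with product coordinates $c(x,t)$ on a neighborhood of $H$ such that $c(x,0)=x$. Call $M$ *transverse* near a set if, near each point of $H$ in that set, $M$ coincides with $c(F\times\mathbb R)$ for a locally flat, possibly empty, surface $F\subset H$.

If $C\subset C'$ are closed and $M$ is transverse near $C$, then an isotopy supported in any given neighborhood of $C'\setminus C$ makes $M$ transverse near $C'$. The isotopy can be taken ambient (Edwards & Kirby, 1971).

**(F9) Surfaces with boundary** (Venema, 1981). Every embedding in $\mathbb R^4$ of a compact connected surface with nonempty boundary is a uniform limit of locally flat PL embeddings.

### C.2 The Proof of Lemma 1 and a Helper Lemma

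*Proof of Lemma 1.* An injective linear map has the form $A\iota$ with $A$ invertible. Also $\iota T=(T\times\mathrm{id})\iota$. Moving every padding in (1) to the right proves the first claim.

For the second, fix expansive layers $A_\ell\iota$. Take the diffeomorphisms $\Psi_0=\mathrm{id}$, $\Psi_\ell=A_\ell^{-1}$ for $0<\ell<L$, and $\Psi_L=\Psi A_L^{-1}$. Used in place of the flows in (1), they give $\Psi\iota$. Approximate each $\Psi_\ell$ by (A2), and use the continuity of composition under locally uniform convergence. The last claim follows from (F1). ∎

**Lemma 2.** *For $m\ge4$ and $n<m$, every locally flat embedding of a closed $n$-ball in $\mathbb R^m$ is a restriction of $h\iota$, where $h$ is a compactly supported homeomorphism.*

*Proof.* Take $h$ from (F3). After reflecting the last coordinate if necessary, it preserves orientation. By the second part of (F3), it suffices to show that a homeomorphism $k$ equal to the identity on a nonempty open set $U$ agrees, on any compact set $C$, with a compactly supported one.

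Choose a compactly supported homeomorphism $\phi$ with $\phi(C)\subset U$. Then $(k\phi^{-1}k^{-1})\phi$ is compactly supported and equals $k$ on $C$. ∎

### C.3 A Flat Cell That Cannot Be Approximated

For $g\in\operatorname{emb}(\mathbb D^3,\mathbb R^4)$ define
$$d(g)=\inf_{T\in\mathcal L^4}\|g-T\iota\|_{\mathbb D^3}.$$
This function is 1-Lipschitz in $g$. We first check that
$$d(g)=\inf_{T\in\mathcal L^4}B_{\mathbb D^3}(g,T\iota).\tag{3}$$

The inequality $\ge$ is clear. Conversely, let $u\in\operatorname{emb}(\mathbb D^3,\mathbb R^3)$. It maps the open ball homeomorphically onto an open set. Apply (F5a) there and precompose with $x\mapsto\lambda x$, where $\lambda\uparrow1$. This shows that $u$ is a uniform limit of smooth embeddings. By (F1) these extend to diffeomorphisms $\phi$ of $\mathbb R^3$. Since $T\iota\phi=T(\phi\times\mathrm{id})\iota$, we get $d(g)\le\|g-T\iota u\|_{\mathbb D^3}$, which proves (3).

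Call a subset of $S^4$ a *Lipschitz ball* if it is the image of a closed round ball under a bi-Lipschitz homeomorphism of $S^4$.

**Lemma 3.** *There are an open set $R\subset S^4$ homeomorphic to $\mathbb R^4$ and a compact set $Y\subset R$ such that no Lipschitz ball contained in $R$ has $Y$ in its interior.*

*Proof.* Use (F6), and regard $R_\pm$ also as open subsets of $S^4$. Put $R=R_-$ and $Y=Y_-$. Suppose that $V_-=J(\mathbb D)\subset R_-$ is a Lipschitz ball with $Y_-$ in its interior. By (F7), $\psi J$ agrees near $\partial\mathbb D$ with a bi-Lipschitz homeomorphism $J'$ of $S^4$.

The set $V_+=X_+\setminus\psi(X_-\setminus V_-)$ is compact and lies in $R_+$. Its subset
$$V_+\setminus\psi(\partial V_-)=X_+\setminus\psi(X_-\setminus\operatorname{int}V_-)$$
is open. Viewed in $S^4$, this subset is therefore a union of components of $S^4\setminus J'(\partial\mathbb D)$. Near the sphere it coincides with $J'(\operatorname{int}\mathbb D)$. Hence $V_+=J'(\mathbb D)$.

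Define a bijection $X_-\to X_+$ by $J'J^{-1}$ on $V_-$ and by $\psi$ elsewhere. The two formulas agree near $\partial V_-$. The map is thus a locally bi-Lipschitz homeomorphism, and it is bi-Lipschitz by compactness. This contradicts (F6). ∎

**Lemma 4.** *There is a locally flat $g\in\operatorname{emb}(\mathbb D^3,\mathbb R^4)$ with $d(g)>0$.*

*Proof.* **Step 1: the cell.** Take $R$ and $Y$ from Lemma 3, and a homeomorphism $e:\mathbb R^4\to R$ with $Y\subset e(\{|x|\le1\})$. Put
$$A_0=e(\{|x|\le1\}),\qquad A_1=S^4\setminus e(\{|x|<3\}).$$
These sets are compact, disjoint and connected. For $A_1$, connectedness holds because it is a closed subset of $S^4$ with connected frontier. By Lemma 3,
$$\text{no Lipschitz ball contains }A_0\text{ in its interior and misses }A_1.\tag{4}$$

Fix a unit vector $v$. Let $\gamma_1$ be the image under $e$ of the segment from $v$ to $-3v$, followed by half a great circle of $\{|x|=3\}$ ending at $3v$. Let $\gamma_2$ be the image of the segment from $3v$ to $v$. Thus $\gamma_1$ runs from $A_0$ to $A_1$, and $\gamma=\gamma_1\gamma_2$ is a loop.

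Choose a closed round ball $Q\subset S^4$ centered at $e(2v)$ and disjoint from $A_0\cup A_1\cup\gamma_1$. Choose a small open cap $\Delta$ of $\{|x|=2\}$, centered at $2v$, with $e(\overline\Delta)\subset\operatorname{int}Q$. Rotate $S^4$ so that $\infty$ is a point of $e(\Delta)$ other than $e(2v)$. Then
$$P=S^4\setminus Q$$
is an open Euclidean ball in $\mathbb R^4$ containing $A_0\cup A_1\cup\gamma_1$. Also $\gamma\subset\mathbb R^4$.

Let $g:\mathbb D^3\to\mathbb R^4$ parametrize the cell $e(\{|x|=2\}\setminus\Delta)$. It is locally flat because $e$ is an open embedding. The loop $e^{-1}\gamma$ crosses $\Delta$ exactly once, transversally. Hence $\gamma$ has linking number $\pm1$ with the 2-sphere $g(\partial\mathbb D^3)=e(\partial\Delta)$.

Choose $\epsilon>0$ such that

- the $\epsilon$-neighborhood of $g(\partial\mathbb D^3)$ misses $\overline P\cup\gamma$;
- the $\epsilon$-neighborhood of $g(\mathbb D^3)$ misses $A_0\cup A_1\cup\gamma_2$.

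Suppose that $\|T\iota-g\|_{\mathbb D^3}<\epsilon$ for some $T\in\mathcal L^4$. We will contradict (4).

**Step 2: unwinding around the boundary.** Let $\Sigma=\iota(\partial\mathbb D^3)$. Identify $\mathbb R^4$ with $\mathbb R^2\times\mathbb C$. There is a Möbius transformation $\Theta$ of $S^4$ with
$$\Theta(\Sigma)=(\mathbb R^2\times\{0\})\cup\{\infty\},\qquad\Theta(\iota(\operatorname{int}\mathbb D^3))=\mathbb R^2\times(0,\infty).$$
On $\mathbb R^4\setminus T(\Sigma)$, which contains $P$ and $\gamma$, write $\Theta T^{-1}=(z,w)$. Then $w$ never vanishes. It is a positive real number exactly on $T\iota(\operatorname{int}\mathbb D^3)$.

Since $P$ is simply connected, $w=\exp(\rho+i\theta)$ on $P$ for continuous real functions $\rho$ and $\theta$. The map
$$j=(z,\rho,\theta):P\to\mathbb R^4$$
is injective because $(z,w)$ is. It is locally bi-Lipschitz because the exponential is a local diffeomorphism.

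**Step 3: a separating hyperplane.** For $a=0,1$, the set $A_a$ is connected and misses $T\iota(\mathbb D^3)$. So there is an integer $k_a$ with
$$2\pi k_a<\theta<2\pi(k_a+1)\quad\text{on }A_a.$$

Continue the argument of $w$ around $\gamma$. Along $\gamma_1\subset P$ it equals $\theta$. Along $\gamma_2$ it cannot cross $2\pi\mathbb Z$, because $\gamma_2$ misses $T\iota(\mathbb D^3)$. Therefore the winding number of $w\circ\gamma$ is $k_1-k_0$.

Up to sign, this winding number is the linking number of $T^{-1}\gamma$ with $\Sigma$, and hence that of $\gamma$ with $T(\Sigma)$. The straight-line homotopy from $T\iota$ to $g$ on $\partial\mathbb D^3$ misses $\gamma$. Thus $k_1-k_0=\pm1$. It follows that a hyperplane $\{\theta=\text{const}\}$ strictly separates $j(A_0)$ from $j(A_1)$.

**Step 4: the contradiction.** Take a closed round ball $P'\subset P$ with $A_0\cup A_1$ in its interior. By (F7), $j$ agrees near $\partial P'$ with a bi-Lipschitz homeomorphism $J_1$ of $S^4$. Both maps send $\operatorname{int}P'$ onto the same component of $S^4\setminus j(\partial P')$. So $j$ on $P'$ and $J_1$ elsewhere define a bi-Lipschitz homeomorphism $J$ of $S^4$.

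A compact subset of an open half-space lies in the interior of a closed round ball in that half-space. By Step 3, some such ball $\mathbb D$ has $J(A_0)$ in its interior and misses $J(A_1)$. The Lipschitz ball $J^{-1}(\mathbb D)$ contradicts (4). Hence $d(g)\ge\epsilon$. ∎

### C.4 The Proof of Theorem 2

We first confine the nonsmooth points to nested families of small boxes. We then contract the boxes so quickly that the parametrization becomes smooth.

For a properly embedded locally flat 3-manifold $M\subset\mathbb R^4$, let $\operatorname{Sing}M$ be the closed set of points near which $M$ is not a smooth submanifold.

**Lemma 5.** *Suppose that $\operatorname{Sing}M$ is compact and lies in an open set $U$. Let $H$ be a hyperplane that is smoothly transverse to $M\setminus\operatorname{Sing}M$, and let $\eta>0$. There is a homeomorphism $k$, compactly supported in $U$, with $\|k-\mathrm{id}\|<\eta$, such that $\operatorname{Sing}k(M)$ is a compact subset of $U\setminus H$.*

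*Proof.* Take $H=\{x_4=0\}$. Choose compact sets with
$$\operatorname{Sing}M\subset\operatorname{int}N_1,\qquad N_1\subset\operatorname{int}N_2,\qquad N_2\subset U,$$
and put $C=\mathbb R^4\setminus\operatorname{int}N_1$. A partition of unity gives a smooth vector field with last component $1$ that is tangent to $M$ near $M\cap H\cap C$. Its flow defines *smooth* product coordinates $c(x,t)$ near $H$. In these coordinates $M$ is transverse near $C$ in the sense of (F8).

Take the closed cubes meeting $N_1$ in a grid of small side $\delta$. Sort them, by the parities of their coordinates, into 16 families of pairwise disjoint cubes. Apply (F8) 16 times, each time adding one family to the closed set and using the $\delta/3$-neighborhood of that family as support. The components of this neighborhood have diameter less than $3\delta$, and the isotopy preserves each component.

For small $\delta$, the composite $k_1$ is compactly supported in $\operatorname{int}N_2$ and moves points by less than $48\delta$. Near $H$ we now have
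$$k_1(M)=c(F\times\mathbb R),$$
where $F\subset H$ is a locally flat surface that is smooth near $H\setminus\operatorname{int}N_2$.

By (F5b) there is an isotopy $s_r$ of $H$, $0\le r\le1$, with $s_0=\mathrm{id}$ and $s_1(F)$ smooth. We can take it supported in $H\cap N_2$ and moving points by less than $\delta$. Let $\beta:\mathbb R\to[0,1]$ be a bump function equal to $1$ near $0$. Define
$$k_2(c(x,t))=c(s_{\beta(t)}(x),t)\qquad(x\in H\cap N_2),$$
and extend by the identity. If the support of $\beta$ is short enough, $k_2$ is a homeomorphism, compactly supported in $U$, that moves points by less than $2\delta$.

Near $H$, the manifold $k_2k_1(M)$ equals $c(s_1(F)\times\mathbb R)$, which is smooth. New singular points can occur only in the supports of $k_1$ and $k_2$. Take $k=k_2k_1$ with $50\delta<\eta$. ∎

*Proof of Theorem 2.* It suffices to obtain error less than $3\epsilon$.

**Step 1: confining the singular set.** Let $M=g(N)$ and $h_0=\mathrm{id}$. Let $Q_0$ be a closed axis-parallel box with $\operatorname{Sing}M$ in its interior. We construct compactly supported homeomorphisms $h_j$ and finite disjoint unions $Q_j$ of closed axis-parallel boxes such that

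- $\operatorname{Sing}h_j(M)\subset\operatorname{int}Q_j$ and $Q_{j+1}\subset\operatorname{int}Q_j$;
- for $j\ge1$, the boxes of $Q_j$ have diameter less than $2^{-j}\epsilon$;
- $h_{j+1}h_j^{-1}$ is supported in $Q_j$;
- both $\|h_{j+1}-h_j\|$ and $\|h_{j+1}^{-1}-h_j^{-1}\|$ are less than $2^{-j-1}\epsilon$.

Given $h_j$ and $Q_j$, cut $Q_j$ into sufficiently small boxes by finitely many axis-parallel hyperplanes. Treat these one at a time. By Sard's theorem, a slight translation makes the next hyperplane transverse to the smooth part of the current manifold. Apply Lemma 5 to it, with $U$ equal to $\operatorname{int}Q_j$ minus the hyperplanes already treated.

Let $k$ be the composite of the resulting homeomorphisms and put $h_{j+1}=kh_j$. We can take $k$ arbitrarily close to the identity, and $h_j^{-1}$ is uniformly continuous, so the last condition can be met. The new singular set is a compact subset of finitely many disjoint small open boxes. Slightly smaller closed boxes form $Q_{j+1}$.

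The maps $h_j$ and their inverses converge uniformly. The limit $h$ is therefore a compactly supported homeomorphism, and $\|h-\mathrm{id}\|<\epsilon$. Outside $Q_j$, the manifold $M'=h(M)$ coincides with $h_j(M)$. So $M'$ is smooth outside the compact totally disconnected set $Z=\bigcap_jQ_j$.

**Step 2: reparametrization.** Put $g_0=hg$ and $Z'=g_0^{-1}(Z)$. By (F5a) there is a diffeomorphism $g_1:N\setminus Z'\to M'\setminus Z$, equal to $g$ outside a compact subset of $N$, with
$$|g_1(x)-g_0(x)|<\min\{\epsilon,\operatorname{dist}(g_0(x),Z)\}.$$
Extend it by $g_0$ on $Z'$. The estimate makes the extension continuous. It is a proper bijection onto $M'$, and hence a homeomorphism.

**Step 3: contracting the boxes.** Let $Q$ be a box of $Q_j$, $j\ge1$, with center $a_Q$. Choose a smooth function $\chi_Q:\mathbb R^4\to[0,1]$ that is supported in $\operatorname{int}Q$, equals $1$ near $Q\cap Q_{j+1}$, and is nonincreasing along rays from $a_Q$. A product of one-dimensional bump functions will do. For $0\le t\le1$ set
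$$\phi_{j,t}(y)=y-(1-t)\sum_{Q\text{ a box of }Q_j}\chi_Q(y)\,(y-a_Q).$$

This smooth map sends each box of $Q_j$ into itself and is the identity elsewhere. In each box it preserves rays from the center and has radial derivative at least $t$. So it is a diffeomorphism for $t>0$. On each box of $Q_{j+1}$ it is a homothety of ratio $t$. In particular, $\phi_{j,0}$ is locally constant near $Q_{j+1}$, and
$$\phi_{j,0}\circ\phi_{j+1,0}=\phi_{j,0}.\tag{5}$$

The map $G_j=\phi_{j,0}\,g_1$ is smooth on all of $N$, since it is locally constant near $Z'$. For numbers $t_j\in(0,1]$ still to be chosen, put
$$\Phi_0=\mathrm{id},\qquad\Phi_j=\phi_{1,t_1}\circ\dots\circ\phi_{j,t_j},\qquad f_j=\Phi_{j-1}\,G_j .$$
The maps $f_j$ are smooth and all agree with $g_1$ outside one compact set.

Suppose that $t_1,\dots,t_{j-1}$ have been chosen. As $t_j\to0$, equation (5) gives
$$f_{j+1}=\Phi_{j-1}\,\phi_{j,t_j}\,G_{j+1}\ \longrightarrow\ \Phi_{j-1}\,\phi_{j,0}\,G_{j+1}=f_j$$
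with all derivatives. Choose $t_j>0$ so that $\|f_{j+1}-f_j\|_{C^j}<2^{-j}$, with norms taken in a fixed finite atlas over that compact set. Then $f=\lim_jf_j$ is $C^\infty$.

**Step 4: injectivity.** On each box of $Q_{j+1}$, the map $\Phi_j$ is a similarity of ratio $t_1\cdots t_j\le1$. Hence both $\|\Phi_{j+1}-\Phi_j\|$ and $\|f_{j+1}-\Phi_jg_1\|$ are less than $2^{-j-1}\epsilon$. So $\Phi_j$ converges uniformly to a continuous map $\Phi$ with $\|\Phi-\mathrm{id}\|<\epsilon$, and $f=\Phi g_1$.

Let $y\ne y'$. Choose $j$ so that no box of $Q_{j+1}$ contains both points. Let $C_y$ be the box of $Q_{j+1}$ containing $y$, or $\{y\}$ if there is none, and define $C_{y'}$ likewise. These disjoint compact sets are preserved by every $\phi_{i,t_i}$ with $i>j$. Thus $\Phi(y)$ and $\Phi(y')$ lie in the disjoint sets $\Phi_j(C_y)$ and $\Phi_j(C_{y'})$.

So $\Phi$ is injective. It is the identity outside a compact set, so invariance of domain makes it a homeomorphism of $\mathbb R^4$. It equals $\Phi_j$ outside $Q_{j+1}$, so it is a local diffeomorphism off $Z$.

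Therefore $f$ is injective, has rank three off $Z'$, and equals $g$ outside a compact set. Finally, $f(N)=\Phi h(g(N))$ and $|f-g|<3\epsilon$. ∎

### C.5 The Proof of Theorem 1

Let $\mathcal S$ be the set of injective $C^\infty$ maps with property 1 of the theorem.

Every locally flat embedding of $\mathbb D^3$ is a uniform limit of restrictions of maps in $\mathcal S$. To see this, extend it to $h_0\iota$ by Lemma 2 and apply Theorem 2 with $N=\mathbb R^3$. The resulting map $f$ has image $h_1\iota(\mathbb R^3)$ for a homeomorphism $h_1$. So $f=h_1\iota\sigma=h_1(\sigma\times\mathrm{id})\iota$ for a homeomorphism $\sigma$ of $\mathbb R^3$, and $f\in\mathcal S$.

Apply this to the cell of Lemma 4. Since $d$ is continuous, we obtain $f\in\mathcal S$ with $\epsilon_0:=d(f)>0$. Property 2 follows from (3) and Lemma 1.

For property 3 it suffices to show that $d(G)=0$. For a smooth embedding this is (F1). An injective PL map $\mathbb R^3\to\mathbb R^4$ is locally flat on compact cubes, because PL 2-spheres in $S^3$ are unknotted by Alexander's theorem. By (F4b) it is a limit of smooth embeddings there.

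It remains to prove the density statements. For $0<\lambda\le1$ put $f_\lambda(x)=\lambda f(x/\lambda)$. Since $f-\iota$ is bounded, $Tf_\lambda\to T\iota$ uniformly on $\mathbb D^3$ as $\lambda\to0$, for every $T\in\mathcal L^4$.

Moreover $d(Tf_\lambda)>0$. Otherwise $T_i\iota\to Tf_\lambda$ on $\mathbb D^3$ for some $T_i\in\mathcal L^4$. The maps $T_i'(y)=\lambda^{-1}T^{-1}T_i(\lambda y)$ would then lie in $\mathcal L^4$ and satisfy $T_i'\iota\to f$ on $\mathbb D^3$, contradicting $d(f)>0$.

Thus the closed set $\{d=0\}$, which contains the restrictions of $\mathcal F^{3,4}$, has empty interior. By (F2) and the first part of this proof, $\mathcal S$ is dense in $\operatorname{emb}(\mathbb D^3,\mathbb R^4)$. So is its intersection with the open dense set $\{d>0\}$. ∎

### C.6 The Proof of Theorem 3

The implications $1\Rightarrow2\Rightarrow3$ are immediate, and $3\Rightarrow4$ follows from Theorem 1.

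Assume that $(n,m)\ne(3,4)$. By Lemma 1 it suffices to approximate $f\in\operatorname{emb}(\mathbb D,\mathbb R^m)$ by smooth embeddings.

If $m\le4$, then $m\le3$ or $m-n\ge2$. So (F2) gives locally flat PL approximations, and (F4b) smooths them.

If $m\ge5$, then (F2) and Lemma 2 give approximations $h\iota$ with $h$ a compactly supported homeomorphism. By (F4a), $h$ can be replaced by a nearby diffeomorphism. ∎

### C.7 The Proof of Theorem 4

**Necessity.** Suppose that $n<m<2n$. Then $a=n-1$ and $b=m-n$ both lie in $\{1,\dots,n-1\}$, and $a+b=m-1$. Let $K\subset\mathbb R^n$ be a disjoint union of round spheres $S^a$ and $S^b$. Let $f$ embed $K$ in $\mathbb R^m$ as the Hopf link, which has linking number $\pm1$.

Suppose that $Eu$ is close to $f$, where $E=T\iota\in\mathcal F^{o,m}$ and $u\in\operatorname{emb}(K,\mathbb R^o)$. Then $Eu$ has linking number $\pm1$, and so does $\iota u$. But $\iota u(K)$ lies in a hyperplane. The cone on one component, with apex off that hyperplane, misses the other component. So the linking number is zero, a contradiction. The gaps are therefore bounded away from zero.

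**Sufficiency.** Let $m\ge2n$. Choose a closed ball $\mathbb D$ with $K$ in its interior, and extend $f$ continuously to $\mathbb D$. It suffices to find smooth embeddings $G:\mathbb D\to\mathbb R^m$ that approximate $f$ on $K$. Indeed, by (F1) such a $G$ is a restriction of $\Psi\iota$. Lemma 1 then applies with latent dimension $n$ or $o$, the map $u$ in Definition 1 being zero padding.

For $m\ge2n+1$, the existence of $G$ is Whitney's general position theorem. Let $m=2n$, fix $\epsilon>0$, and choose $\delta>0$ so that $|f(x)-f(y)|<\epsilon$ whenever $|x-y|\le2\delta$. We first treat $n\ge2$.

**Step 1: an embedding deep inside $K$.** Choose compact smooth codimension-zero submanifolds $N,N'$ of $\mathbb R^n$, possibly empty, with
$$\{x:\operatorname{dist}(x,\mathbb R^n\setminus K)\ge\delta\}\subset N\subset\operatorname{int}N',\qquad N'\subset\operatorname{int}K .$$
We claim that $f|_{N'}$ is a uniform limit of smooth embeddings. For $n=2$, apply (F9) and (F4b) to each component. Close approximations of different components remain disjoint.

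For $n\ge3$ we use the trick of Whitney (1944), keeping track of distances. Take a generic immersion of $N'$ within $\eta$ of $f$. Since $f|_{N'}$ is an embedding, the two preimages of any double point are joined by an arc in $N'$ whose diameter tends to zero with $\eta$.

Next to each double point, create another of opposite sign by a small kink. The Whitney circle of this pair is small, so it bounds a small disc in $\mathbb R^{2n}$. Since $n+2<2n$, general position makes these discs embedded, mutually disjoint, and disjoint from the immersed manifold except along their boundaries. The Whitney moves across them remove all double points. They change the map by an amount that tends to zero with $\eta$, which proves the claim.

Using a partition of unity, we obtain a smooth map $G:\mathbb D\to\mathbb R^{2n}$ within $\epsilon$ of $f$ that is a smooth embedding on $N$. After a small generic perturbation it keeps these properties and is an immersion. Its only multiple points are then finitely many transverse double points, with preimages in $\operatorname{int}\mathbb D$. Label their preimages $x_i,y_i$ so that $y_i\notin N$.

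**Step 2: moving one sheet off $K$.** Each $y_i$ is at distance less than $\delta$ from the open set $\operatorname{int}\mathbb D\setminus K$. Choose a finite subset $S$ of this open set so that each $y_i$ has a unique nearest point in $S$, at distance less than $\delta$. The sets
$$V_s=\{x\in\operatorname{int}\mathbb D:\ |x-s|<\delta,\ \ |x-s|<|x-s'|\text{ for all }s'\in S\setminus\{s\}\},\qquad s\in S,$$
are disjoint, open and convex, and they cover the $y_i$.

In each $V_s$, the flow of a cut-off radial vector field moves the $y_i$ so close to $s$ that they lie outside $K$. Together these flows give a diffeomorphism $\sigma$ of $\mathbb D$ with $\|\sigma-\mathrm{id}\|\le2\delta$. Replace $G$ by $G\sigma^{-1}$ and relabel the preimages. Now $\|G-f\|_{\mathbb D}<2\epsilon$, and every $y_i$ lies outside $K$.

**Step 3: pushing that sheet over the edge.** This is the classical piping move. Join each $x_i$ to $\partial\mathbb D$ by a segment $\alpha_i$ in a common generic direction. Since $n\ge2$, the segments are disjoint and contain no other preimage of a double point.

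A thin neighborhood of $G(\alpha_i)$ has coordinates $(s,v,w)\in(-1,3)\times\mathbb R^{n-1}\times\mathbb R^n$, with $|v|,|w|<1$, in which the image of $G$ is
$$\{w=0,\ s\le1\}\ \cup\ \{s=0,\ v=0\}.$$
The first sheet is the image of a neighborhood of $\alpha_i$. The second is the image of a neighborhood of $y_i$, which we may take disjoint from $K$.

Replace the second sheet by $\{s=2\beta(w),\ v=0\}$. Here $\beta$ is a bump function with values in $[0,1]$, compact support in $\{|w|<1\}$, and $\beta(0)=1$. The new sheet meets $\{w=0\}$ only at $s=2$, beyond the edge of the first sheet.

Doing this in disjoint neighborhoods removes every double point and leaves $G|_K$ unchanged. We have obtained a smooth embedding of $\mathbb D$ within $2\epsilon$ of $f$ on $K$.

**The case $n=1$, $m=2$.** Choose points $p_0<\dots<p_k$ outside $K$, with $K\subset(p_0,p_k)$, so that every point of $[p_0,p_k]\setminus K$ is at distance less than $\delta$ from one of them. For each nonempty $K_i=K\cap(p_{i-1},p_i)$, choose a nondegenerate closed interval $I_i$ with $K_i\subset I_i\subset(p_{i-1},p_i)$.

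Let $J_i=[p_{i-1}+\delta,p_i-\delta]$ if this interval is nonempty, and let $J_i$ be a point of $K_i$ otherwise. In both cases $J_i\subset K$, and the nearest-point map $\pi_i:I_i\to J_i$ moves points by at most $2\delta$.

The sets $f(J_i)$ are disjoint arcs or points, and each $\pi_i$ is monotone. By (F2) and (F4b), the maps $f\pi_i$ can be approximated within $\epsilon$ by disjoint smooth embeddings of the $I_i$. Finitely many disjoint smooth arcs do not separate the plane. We can therefore join them successively, in the required order, into one smooth embedded arc. This gives a smooth embedding of an interval that is within $2\epsilon$ of $f$ on $K$. ∎

### C.8 The Proofs of Corollaries 1 and 2

*Corollary 1.* Theorem 3 or Theorem 4 gives $E_i$ with $\|f-E_i\|_K\to0$. This quantity bounds $B_K(f,E_i)$. It also bounds $\mathrm W_p(f_\#\mu,E_{i\#}\mu)$, through the coupling $(f,E_i)_\#\mu$. ∎

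*Corollary 2.* The left side of (2) is at least the right side, since $E|_K$ is an embedding. Equality holds whenever $\mathcal F^{n,o}$ is dense in $\operatorname{emb}(K,\mathbb R^o)$, by continuity of $H$. Theorems 3 and 4 give this density in the stated cases.

In the remaining cases, Theorem 1 or Theorem 4 provides a set $K$ of the required kind and a map $f_0\in\operatorname{emb}(K,\mathbb R^o)$ at positive distance from $\mathcal F^{n,o}$. Take $H=\iota$ and $f=\iota f_0$. Then the right side of (2) is zero and the left side is positive. ∎
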